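# The price of true shape restrictions in penalized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

A shape restriction is often imposed on a penalized least-squares estimator by minimizing the same criterion under linear inequalities. We determine what this can cost when the restriction is true. The noise is Gaussian, the penalty is arbitrary (convex or not) but does not depend on the restriction, and the restriction is least favourable. For every symmetric compact convex class, the best accuracy under one inequality is the critical radius of a detection problem in the dual norm. Under arbitrary convex restrictions it is the fixed point of the local Gaussian width. Both statements hold up to absolute constants and truncation at the radius of the class.

For Besov balls of smoothness $r>d(1/p-1/2)_+$ in $d$ variables, we find the exact rate for every number of inequalities, up to a logarithm at two critical values of $r$. When $p\ge2$, the minimax rate can be kept under all convex restrictions if $r>d/2$, and under only $O(n^{d/(2r+d)})$ inequalities if $d/4<r<d/2$. If $r<d/4$, one inequality defeats any given penalty. Finally, for regular enough wavelets, ordinary monotonicity costs the $\ell_1$-penalized wavelet estimator a power of $n$ over Hölder classes with $r>8$ and $d>2r(r+1)/(r-8)$.

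*Key words and phrases:* Besov spaces; Gaussian width; Linear inequalities; Monotonicity; Penalized least squares; Signal detection; Wavelets.

*AMS subject classifications:* Primary 62G08; secondary 62C20, 62G10.

## 1 Introduction

Prior knowledge about a regression function often takes the form of linear inequalities: the function is increasing, or concave, or some contrast has a known sign. There are two standard ways to use it. One may compute an unrestricted estimate and then project or rearrange it, as in Mammen [19] and Chernozhukov, Fernández-Val and Galichon [10]. Or one may keep the criterion that defines the estimate and minimize it under the inequalities, as in Mammen and Thomas-Agnan [21] and Mammen, Marron, Turlach and Wand [20]. The second way has the attraction that the penalty still acts on the final estimate.

Antoniadis, Bigot and Gijbels [2] take the second way with the wavelet criterion of Antoniadis and Fan [3]. They point out that the guarantees of the unrestricted estimator must be checked again once restrictions are added. They state such a guarantee for univariate monotone regression, and suggest that the method carries over to arbitrary sign restrictions and to several covariates. This raises a general question: is there a penalty whose optimality survives whatever true inequalities a user may add?

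Earlier work shows that the answer is not automatic. Least squares over a convex set can miss the minimax rate; see Birgé and Massart [5], Chatterjee [9] and Prasadan and Neykov [24]. Al-Ghattas [1] shows that shrinking a correct constraint set can increase its risk. Freyberger and Kappenberg [15] study, in fixed dimension, how the effect of true inequalities depends on the quadratic form being minimized. Bellec [4] gives lower bounds for a given convex penalty, and Celentano and Montanari [8] give lower bounds over convex penalties in random-design regression. We know of no result that identifies the best accuracy, over all penalties, that can be guaranteed under added restrictions.

We identify it for Gaussian noise and penalties chosen before the restriction. The main finding is an equivalence between estimation and testing. On a symmetric convex class, some penalty withstands every single true inequality essentially when signals that are large in the dual norm can be detected. Some penalty withstands all true convex restrictions essentially when the noise itself is small in that norm. The lower bounds apply to every penalty, including those defining hard thresholding, SCAD, model selection and sieves.

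Section 2 describes the estimators and the measure of accuracy. Section 3 gives the two characterizations, and Section 4 the rates over Besov balls. Section 5 returns to the monotone estimator of [2]. Section 6 contains concluding remarks. Classical facts are collected in Appendix A and the proofs in Appendix B.

## 2 Description of the estimators

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, and $h_T(a)=\sup_{u\in T}\langle a,u\rangle$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Section 3 and its proofs. Elsewhere they may depend on the function class and the basis, but not on $n$ or $m$.

Suppose that $f$ is observed on a regular grid of $n$ points in $[0,1]^d$, with independent standard normal errors. After an orthogonal wavelet transform the data are

$$y=\theta+z,\qquad z\sim N(0,I_n),\qquad \theta\in\Theta. \tag{2.1}$$

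The average squared error at the design points is $\|\hat f-f\|_n^2=\|\hat\theta-\theta\|^2/n$.

A *penalty* is any lower semicontinuous function $\psi:\mathbb R^n\to[0,\infty]$. For a closed convex set $K$, the restricted estimator is

$$\hat\theta_K\in\arg\min_{u\in K}\Big\{\tfrac12\|y-u\|^2+\psi(u)\Big\}. \tag{2.2}$$

Ties may be broken by any measurable rule. If $\psi\equiv\infty$ on $K$, the estimator is counted as failing. The estimator of [2] has $\psi(u)=\lambda\|u\|_1$ and $K=\{u:\Phi u\le0\}$.

We call the estimator *$\epsilon$-accurate at $(\theta,K)$* if $P_\theta(\|\hat\theta_K-\theta\|\le\epsilon)\ge0.9$. Let $\mathcal K_m$ be the family of polyhedra $\{u:\Phi u\le b\}$ with at most $m$ inequalities, including $\mathbb R^n$. Let $\mathcal K_\infty$ be the family of all closed convex sets.

**Definition 2.1** *The radius $\epsilon_m(\Theta)$ is the infimum of those $\epsilon\ge10$ for which some penalty makes (2.2) $\epsilon$-accurate at every $(\theta,K)$ with $K\in\mathcal K_m$ and $\theta\in\Theta\cap K$.*

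The penalty may depend on $\Theta$, $n$ and $m$, but not on $K$. The floor of $10$ only fixes the scale of a parametric error.

Euclidean projection onto a convex set containing $\theta$ never increases the error of an estimate. Any excess of $\epsilon_m(\Theta)$ over the minimax accuracy is therefore a cost of the method (2.2) itself.

## 3 Necessary and sufficient conditions for accuracy

In this section $\Theta$ is compact, convex and symmetric about the origin, and $D=\max(10,\max_{\theta\in\Theta}\|\theta\|)$. The relevant quantity is the localized dual seminorm

$$N_\epsilon(a)=h_{\Theta\cap\epsilon B}(a).$$

By convexity, $N_\epsilon(a)/\epsilon$ is nonincreasing in $\epsilon$.

### 3.1 Few restrictions: a dual formulation

Fix a sufficiently large absolute constant $C_0$. On observing $a+z$, consider testing

$$a=0\qquad\text{against}\qquad N_\delta(a)\ge C_0\delta^2. \tag{3.1}$$

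The *detection radius* $\delta(\Theta)$ is the infimum of those $\delta\ge10$ for which some test of level $1/2$ has type II error at most $e^{-\delta^2}$ throughout the alternative.

**Theorem 3.1** *For every integer $m\ge1$,*

$$c\min\{D,\delta(\Theta)\}\le\epsilon_m(\Theta)\le C\min\{D,\delta(\Theta)+\sqrt m\}.$$

*In particular, $\epsilon_1(\Theta)\asymp\min\{D,\delta(\Theta)\}$. The lower bound uses only restrictions consisting of one homogeneous inequality.*

Proof: see Appendix B. □

The idea is as follows. A single inequality can tie a well-estimated coefficient to a direction $a$ in which the signal is weak. If moving in direction $a$ is expensive for the criterion, the estimator will distort the well-estimated coefficient instead. So the criterion must have near-minimizers spread out along every such direction. Its optimal value then responds to a shift of the data by $a$, and serves as a test statistic. Conversely, a good test can be turned into a penalty by convex conjugation. The penalty obtained in this way need not be convex.

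### 3.2 Arbitrarily many restrictions

Let $\omega(\Theta)=\inf\{\epsilon\ge10:\mathbb E N_\epsilon(z)\le\epsilon^2\}$.

**Theorem 3.2** *We have $\epsilon_\infty(\Theta)\asymp\min\{D,\omega(\Theta)\}$.*

Proof: see Appendix B. □

The upper bound is the classical bound for least squares over $\Theta$; see [9]. The new part is that no penalty improves on it.

## 4 Asymptotic properties

Let $n=2^{Jd}$, and split $\theta$ into resolution levels $\theta_0,\dots,\theta_J$ of sizes $n_j\asymp2^{jd}$. For $1\le p,q\le\infty$ and a fixed radius $A$, the Besov ball is

$$\Theta^r_{p,q}=\Big\{\theta:\ \big\|\big(2^{j(r+d/2-d/p)}\|\theta_j\|_p\big)_j\big\|_q\le A\sqrt n\Big\}.$$

Put $\bar p=\min(p,2)$. For $r>d(1/\bar p-1/2)$, the minimax rate for $\|\hat f-f\|_n^2$ is $n^{-2r/(2r+d)}$; see Donoho and Johnstone [14].

**Theorem 4.1** *Let $r>d(1/\bar p-1/2)$, $1\le m\le\infty$ and $\bar m=\min(m,n)$. Then, uniformly in $m$,*

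$$
\frac{\epsilon_m(\Theta^r_{p,q})^2}{n}\asymp
\begin{cases}
n^{-\frac{2r}{2r+d}}, & r>\frac d2,\\[4pt]
n^{-\frac{2r}{2r+d}}+\bar m^{\frac12-\frac rd}\,n^{-\frac12}, & \frac d{2\bar p}<r<\frac d2,\\[4pt]
n^{-\frac{2\bar p}{\bar p+1}\cdot\frac rd}+\bar m^{\frac12-\frac rd}\,n^{-\frac12}, & r<\frac d{2\bar p}.
\end{cases}
$$

*At $r=d/2$ and $r=d/(2\bar p)$, the middle line holds up to a factor $\log n$. The lower bounds use only homogeneous restrictions $\Phi u\le0$. The upper bounds are attained by convex penalties, and also hold for the mean squared error.*

Proof: see Appendix B. □

Take $p\ge2$, which covers the Hölder and Sobolev scales. In the middle range, the minimax rate can be kept exactly when $m=O(n^{d/(2r+d)})$, the order of the number of coefficients worth estimating. For $r<d/4$, the best rate under one inequality is $n^{-4r/(3d)}$. For all $r<d/2$, the best rate under $n$ inequalities is $n^{-r/d}$. This is the slow rate familiar from minimum contrast estimation [5], and here no penalty removes it.

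For $p>1$ the upper bounds come from an explicit penalty. Let $\varphi(x)=\int_0^x\operatorname{arsinh}(s)\,ds$, the hyperbolic entropy used in online learning by Ghai, Hazan and Singer [16].

**Proposition 4.1** *Let $S$ be a set of indices and $\psi(u)=\sum_{i\notin S}t_i\varphi(u_i/t_i)$, where $0<t_i\le1$. For $1\le m\le\infty$, $K\in\mathcal K_m$ and $\theta\in K$,*

$$\mathbb E\|\hat\theta_K-\theta\|^2\le C\Big(|S|+\psi(\theta)+\sum_{i\notin S}t_i^2+\max_{I\subset S^c,\,|I|\le m}\ \sum_{i\in I}t_i\Big).$$

Proof: see Appendix B. □

## 5 An example: monotone regression

The restrictions used in the lower bounds above are least favourable ones. We now show that the estimator of [2] meets nearly the same barrier under ordinary monotonicity.

We use the isotropic tensor-product wavelet basis, orthonormal for $\|\cdot\|_n$, generated by a discrete univariate multiresolution $(U_j)$ with two properties.

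* **(W1)** The $O(2^j)$ scaling functions and wavelets of level $j$ have supports of length $O(2^{-j})$ with bounded overlap. The spaces $U_j$ contain the polynomials of degree less than $L$.
* **(W2)** Those of level $j$ that meet $[1/8,7/8]$ are bounded by $C2^{j/2}$ and have Lipschitz constant at most $C2^{3j/2}$.

Sufficiently smooth Daubechies filters have these properties when they are completed at the boundary so that polynomials stay in the coarse spaces; compare [11].

Let $\hat f$ be soft thresholding at $\sqrt{2\log n}$. Let $\hat f^c$ minimize the same criterion among grid functions that are nondecreasing in each variable. Let $\mathcal M^r$ be the set of functions on $[0,1]^d$ that are nondecreasing in each variable and have Hölder norm of order $r$ at most one.

**Theorem 5.1** *Assume (W1) and (W2).*

*(a) If $r>d/2$, then $\mathbb E\|\hat f^c-f\|_n^2\le C(\log n/n)^{2r/(2r+d)}$ for all monotone $f$ with coefficients in $\Theta^r_{p,q}$.*

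*(b) Let $r>8$, $d>2r(r+1)/(r-8)$ and $L>d/2$. There are $c>0$ and $f_n\in\mathcal M^r$ such that, with probability tending to one,*

$$\|\hat f^c-f_n\|_n^2\ge n^{c}\,n^{-2r/(2r+d)}.$$

*(c) Let $d\ge7$ and $L>\max\{d/2,\,8d/(d-6)\}$. There are $c>0$ and uniformly bounded monotone $f_n$ such that, with probability tending to one,*

$$\|\hat f^c-f_n\|_n^2\ge n^c\,\mathbb E\|\hat f-f_n\|_n^2.$$

Proof: see Appendix B. □

Part (a) is a standard Lasso argument, as in Sun and Zhang [27]. We include it because the proof of Theorem 4.1 in [2] leaves a remainder of order $\sqrt{\log n/n}$, which exceeds the rate stated there. In (b), the unrestricted estimator $\hat f$ is minimax up to a logarithm. The dimension threshold in (b) is $2r+18+o(1)$ as $r\to\infty$, against $2r$ in (a).

## 6 Concluding remarks

Adding true inequalities to a well-chosen criterion is safe, as regards the minimax rate, when $r>d/2$. Below that threshold no penalty is safe under all restrictions. One should then project after estimating, or design the penalty for the restriction at hand. Our lower bounds do not cover penalties that depend on the restriction.

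Two questions remain open. For a general convex class we have not determined $\epsilon_m$ when $m$ is finite but much larger than $\delta(\Theta)^2$. For monotonicity, the Hölder rates between parts (a) and (b) of Theorem 5.1 are not settled.

## Appendix A

We use the following classical results.

**(A1) Concentration** [7]. If $g$ is $\ell$-Lipschitz, then $\operatorname{Var}g(z)\le\ell^2$ and $P(g(z)-\mathbb Eg(z)\ge t)\le e^{-t^2/(2\ell^2)}$. If $a,a'$ are independent copies of a bounded random vector, independent of $z$, then

$$\mathbb Eg(z+a)-\mathbb Eg(z)\le\ell\,\big(2\log\mathbb Ee^{\langle a,a'\rangle}\big)^{1/2}.$$

This is the Gaussian transportation inequality combined with $\mathrm{KL}\le\log(1+\chi^2)$.

**(A2) Shifts.** By the Cauchy–Schwarz inequality, $P(z+a\in A)\ge P(z\in A)^2e^{-\|a\|^2}$ for every Borel set $A$.

**(A3) Convex acceptance regions.** For every test of $a=0$ based on $a+z$, there is a test with a closed convex acceptance region that has no larger size and no smaller power at any $a\ne0$ (Birnbaum [6]; Matthes and Truax [22]). For convex $A$, the function $x\mapsto P(x+z\in A)$ is log-concave (Prékopa [25]).

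**(A4) Duality** [26, Theorem 31.1]. Let $\Gamma$ be convex and $\ell$-Lipschitz, with conjugate $\Gamma^*$. Then $\Gamma^*=\infty$ outside $\ell B$. For every subspace $F$ and all $z,\tau$,

$$\inf_{a\in F}\{\Gamma(z+a)-\langle a,\tau\rangle\}=\max_{v\in\tau+F^\perp}\{\langle z,v\rangle-\Gamma^*(v)\}.$$

**(A5) Nets.** The unit sphere of a normed space of dimension at most $m$ has a $1/4$-net with at most $9^m$ points. The convex hull of this net contains the ball of radius $3/4$.

## Appendix B. Proofs

The lower bounds of Sections 3 and 4 rest on one lemma. It studies near-maximizers of a Gaussian process by perturbing the noise, a device also used in work on multiple peaks such as [12].

**Lemma B.1** *Let $\epsilon\ge1$. Let a unit vector $e$, a vector $x_0\in\epsilon B$ and a subspace $F$ be mutually orthogonal. Let $T\subset F\cap\epsilon B$ be compact, convex and symmetric. Let $K_0$ be a closed convex set containing*

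$$\Theta_0=x_0+[-3\epsilon,3\epsilon]e+T.$$

*Suppose that, for every $\theta\in\Theta_0$, the estimator is $\epsilon$-accurate at $(\theta,K_0)$, and at $(\theta,K_0\cap H)$ for every homogeneous half-space $H\ni\theta$. Put*

$$M(x)=\sup_{u\in K_0\cap5\epsilon B}\{\langle x,u\rangle-\psi(u)\}.$$

*Then, with $C$ absolute,*

$$\mathbb E\{M(z+a)+M(z-a)-2M(z)\}\ge\tfrac12h_T(a)-C\epsilon^2\qquad(a\in F). \tag{B.1}$$

*If the projection of $K_0\cap5\epsilon B$ onto $F$ lies in $5T$, then also $\mathbb Eh_T(z)\le C\epsilon^2$.*

**Proof.** Write $S_0=K_0\cap5\epsilon B$ and $X(u)=\langle z,u\rangle-\psi(u)$. The estimator maximizes $X(u)-\frac12\|u-\theta\|^2$, and $\Theta_0\subset4\epsilon B$. Hence, for $\theta\in\Theta_0$,

$$X(\hat\theta_K)\ge X(v)-41\epsilon^2\qquad(v\in K\cap5\epsilon B). \tag{B.2}$$

The accuracy assumption makes $M$ finite. It is convex and $5\epsilon$-Lipschitz. By convexity we may assume $h=h_T(a)>0$.

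Let $u_0$ be the estimator under $K_0$ for the data $\theta^0+z$, where $\theta^0=x_0-3\epsilon e$. Let $t$ be a median of $\langle a,u_0\rangle$. Replacing $a$ by $-a$ if necessary, assume $t\le0$. Put

$$s=\max(h,-t),\qquad H=\{u:\langle a,u\rangle\ge s\langle e,u\rangle/(2\epsilon)\}.$$

If $s=h$, let $\theta^1=x_0+2\epsilon e+\tau$, where $\tau\in T$ and $\langle a,\tau\rangle=h$. Otherwise let $\theta^1=x_0$. In both cases $\theta^1\in H$, and

$$u\in H,\ \ \|u-\theta^1\|\le\epsilon\quad\Longrightarrow\quad\langle a,u\rangle\ge t+h/2. \tag{B.3}$$

Indeed, $\langle a,u\rangle\ge h/2$ in the first case, and $\langle a,u\rangle\ge-s/2=t+s/2$ in the second. Let $u_1$ be the estimator under $K_0\cap H$ for the data $\theta^1+z$, with the same $z$.

Let $M_-$ be the supremum of $X$ over $\{u\in S_0:\langle a,u\rangle\le t\}$. Let $M_+$ be its supremum over $\{u\in S_0:\langle a,u\rangle\ge t+h/2\}$.

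With probability at least $0.4$, we have $\|u_0-\theta^0\|\le\epsilon$ and $\langle a,u_0\rangle\le t$. Then $M_-\ge M(z)-41\epsilon^2$ by (B.2).

With probability at least $0.3$, both $u_0$ and $u_1$ are within $\epsilon$ of their targets and $\langle a,u_0\rangle\ge t$. Then $\langle e,u_0\rangle\le-2\epsilon$, so $u_0\in H$. Using (B.2) twice, together with (B.3), gives $M_+\ge M(z)-82\epsilon^2$.

The differences $M(z)-M_\pm$ are therefore finite, and they are $10\epsilon$-Lipschitz in $z$. By (A1) and Chebyshev's inequality, their means are at most $C\epsilon^2$. Now (B.1) follows from

$$M(z+a)\ge M_++t+h/2,\qquad M(z-a)\ge M_--t.$$

For the last claim, put $w=\mathbb Eh_T(z)$. Take $a=\alpha z'$, with $z'$ an independent standard normal vector in $F$. Let $z_F$ be the projection of $z$ onto $F$. Then $z\pm a$ has the law of $z+(\sqrt{1+\alpha^2}-1)z_F$, so

$$\mathbb EM(z\pm a)-\mathbb EM(z)\le\tfrac52\alpha^2w.$$

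Averaging (B.1) gives $(\alpha/2-5\alpha^2)w\le C\epsilon^2$. Take $\alpha=1/20$. □

**Proof of Theorem 3.1, lower bound.** Let $\epsilon$ be admissible in Definition 2.1 for $m=1$. We may assume $D\ge12\epsilon$. Choose a unit vector $e$ with $De\in\Theta$, put $F=e^\perp$, and let $T$ be one half of the projection of $\Theta\cap\epsilon B$ onto $F$. Then $T\subset\frac{13}{24}\Theta$ and $3\epsilon e\in\frac14\Theta$. So $\Theta_0\subset\Theta$ with $x_0=0$. Moreover,

$$N_\epsilon(a)\le2h_T(a)+\epsilon|\langle e,a\rangle|. \tag{B.4}$$

Apply Lemma B.1 with $K_0=\mathbb R^n$, and define

$$\Gamma(x)=M(x)+M(-x)+11\epsilon|\langle e,x\rangle|.$$

This function is $21\epsilon$-Lipschitz. Replacing $a$ by its projection onto $F$ changes the left side of (B.1) by at most $10\epsilon|\langle e,a\rangle|$. Also $\mathbb E|\langle e,z+a\rangle|-\mathbb E|\langle e,z\rangle|\ge|\langle e,a\rangle|-1$. With (B.4), this gives

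$$\mathbb E\Gamma(z+a)-\mathbb E\Gamma(z)\ge\tfrac14N_\epsilon(a)-C\epsilon^2\qquad(a\in\mathbb R^n).$$

Reject when $\Gamma$ exceeds $\mathbb E\Gamma(z)+30\epsilon$. By (A1), the level is below $1/2$. If $N_\epsilon(a)\ge C_0\epsilon^2$ and $C_0$ is large enough, the mean of $\Gamma(z+a)$ exceeds the threshold by at least $30\epsilon^2$. The type II error is then at most $e^{-\epsilon^2}$. Thus $\delta(\Theta)\le\epsilon$. □

**Proof of Theorem 3.1, upper bound.** The penalty equal to $0$ on $\Theta$ and $\infty$ elsewhere gives $\epsilon_m\le2D$. Now suppose that the required test for (3.1) exists at some $\delta\ge10$. Put $\epsilon=\delta+C_1\sqrt m$, with $C_1$ a large absolute constant.

*Step 1: a convex Lipschitz statistic.* By (A3), we may take the acceptance region $A$ to be convex. Put

$$\pi(x)=P\big((x+z)/\sqrt2\in A\big),\qquad A'=\{x:\pi(x)\ge1/4\}.$$

The set $A'$ is convex by (A3), and $\mathbb E\pi(z+\sqrt2a)=P(z+a\in A)$. At $a=0$ this gives $P(z\in A')\ge1/3$. The variance bound in (A1) then gives $\mathbb E\operatorname{dist}(z,A')\le\sqrt3<0.2\delta$.

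By (A2), $\pi\ge e^{-0.81\delta^2}/16$ within distance $0.9\delta$ of $A'$. For $a$ in the alternative, Markov's inequality therefore gives

$$P\big(\operatorname{dist}(z+\sqrt2a,A')\le0.9\delta\big)\le16e^{-0.19\delta^2}<0.1.$$

So the mean of this distance is at least $0.8\delta$. Define

$$g(x)=\operatorname{dist}(x,A')+\operatorname{dist}(-x,A')+\|x\|,\qquad\bar g(a)=\mathbb Eg(z+a)-\mathbb Eg(z).$$

The function $g$ is convex and $3$-Lipschitz. The function $\bar g$ is convex, even, nonnegative and coercive. It vanishes at $0$, and is at least $\delta$ when $N_\delta(a)\ge\sqrt2C_0\delta^2$. Convexity along rays and $N_\epsilon/\epsilon\le N_\delta/\delta$ give

$$N_\epsilon(a)\le2C_0\epsilon\,(\bar g(a)+\epsilon)\qquad(a\in\mathbb R^n). \tag{B.5}$$

Put $\Gamma=24C_0\epsilon g$ and $\bar\Gamma=24C_0\epsilon\bar g$.

*Step 2: uniformity over a subspace.* Let $\dim F\le m$. We claim that, with probability at least $0.99$,

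$$\Gamma(z+a)-\Gamma(z)\ge2N_\epsilon(a)-C\epsilon^2\qquad\text{for all }a\in F. \tag{B.6}$$

Let $|\cdot|$ be the norm on $F$ with unit ball $\{a\in F:\bar g(a)\le\epsilon\}$. By (B.5), $N_\epsilon(a)\le4C_0\epsilon^2|a|$. The function $g_z(a)=g(z+a)-g(z)$ is convex in $a$, vanishes at $0$, and is $6$-Lipschitz in $z$.

Take a net as in (A5). By (A1) and a union bound, with probability at least $0.99$ we have $\frac34\epsilon\le g_z\le\frac54\epsilon$ on the net. By convexity, $g_z\le\frac54\epsilon$ on the ball of radius $3/4$, and $g_z\le\frac58\epsilon$ on the ball of radius $3/8$.

If $|a|=3$, some net point has the form $\frac13a+\frac23v$ with $|v|\le3/8$. Hence $\frac34\epsilon\le\frac13g_z(a)+\frac5{12}\epsilon$, that is, $g_z(a)\ge\epsilon$. It follows that $g_z(a)\ge\epsilon|a|/3$ for $|a|\ge3$. For $|a|\le3$ we have $g_z(a)\ge-4g_z(-a/4)\ge-5\epsilon$. In all cases $g_z(a)\ge\epsilon|a|/3-6\epsilon$, which proves (B.6).

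*Step 3: entropy.* We show that every $\epsilon/2$-separated subset of $\Theta\cap\epsilon B$ has at most $e^{C\epsilon^2}$ points. The argument uses Maurey's sampling idea [23].

For $\tau\in\Theta\cap\epsilon B$, let $a_\tau$ minimize $\bar\Gamma(a)-\langle a,\tau\rangle+\eta\|a\|^2$. By (B.5), the first two terms add up to at least $-C\epsilon^2$. Comparison with $a=0$ gives $\eta\|a_\tau\|^2\le C\epsilon^2$. For a small absolute $\eta$, the first-order condition yields

$$\|\mathbb E\nabla\Gamma(z+a_\tau)-\tau\|=2\eta\|a_\tau\|\le\epsilon/10.$$

Since $\|\nabla\Gamma\|\le C\epsilon$, there is an absolute $k$ such that the average of $k$ independent copies of $\nabla\Gamma(z+a_\tau)$ is within $\epsilon/5$ of $\tau$ with probability at least $1/2$. By (A2), the average of $k$ copies of $\nabla\Gamma(z)$ has this property with probability at least $\frac14e^{-k\|a_\tau\|^2}\ge e^{-C\epsilon^2}$. These events are disjoint for separated points, which proves the claim.

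Let $\{\theta^j\}$ be a maximal $\epsilon$-separated subset of $\Theta$. For $s\ge\epsilon$ and $x\in\Theta$, the map $u\mapsto\epsilon(u-x)/(2s)$ sends $s$-separated subsets of $\Theta\cap(x+2sB)$ to $\epsilon/2$-separated subsets of $\Theta\cap\epsilon B$. By induction, $x+2^k\epsilon B$ contains at most $e^{Ck\epsilon^2}$ of the points $\theta^j$, for every $k\ge1$.

*Step 4: the penalty.* Define

$$\psi(u)=\Gamma(0)+\min_j\Gamma^*(u-\theta^j).$$

This function is nonnegative and lower semicontinuous. Let $K\in\mathcal K_m$ and $\theta\in\Theta\cap K$. If $F$ is the span of the rows of $\Phi$, then $\theta+F^\perp\subset K$. Label the net so that $\tau=\theta-\theta^1$ has norm at most $\epsilon$. Since $\tau/2\in\Theta\cap\epsilon B$, we have $\langle a,\tau\rangle\le2N_\epsilon(a)$.

By (A4) and (B.6), there is $v$ with

$$\theta^1+v\in K,\qquad\|v\|\le C\epsilon,\qquad\langle z,v\rangle-\Gamma^*(v)\ge\Gamma(z)-C\epsilon^2.$$

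Write $\hat\theta_K=\theta^j+\hat v$, with $j$ attaining the minimum in $\psi$. Then $\|\hat v\|\le C\epsilon$ and $\langle z,\hat v\rangle-\Gamma^*(\hat v)\le\Gamma(z)$. When we compare the criterion at $\hat\theta_K$ and at $\theta^1+v$, the term $\Gamma(z)$ cancels:

$$\tfrac12\|\hat\theta_K-\theta\|^2\le\langle z,\theta^j-\theta^1\rangle+C\epsilon^2.$$

By Step 3 and a union bound, with probability at least $0.99$,

$$\langle z,\theta^i-\theta^1\rangle\le C\sqrt k\,2^k\epsilon^2\quad\text{whenever }k\ge1\text{ and }\|\theta^i-\theta^1\|\le2^k\epsilon.$$

As $\|\theta^j-\theta^1\|\le\|\hat\theta_K-\theta\|+C\epsilon$, these bounds force $\|\hat\theta_K-\theta\|\le C\epsilon$. □

**Proof of Theorem 3.2.** Take $\psi=0$ on $\Theta$ and $\psi=\infty$ elsewhere. The error $v=\hat\theta_K-\theta$ satisfies $v/2\in\Theta$ and $\|v\|^2\le\langle z,v\rangle$. Hence $\|v\|\le2D$ and $\|v\|\le\max\{2\epsilon,N_\epsilon(z)/\epsilon\}$ for every $\epsilon>0$. Together with (A1), this gives the upper bound, in mean square as well as in probability.

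Conversely, let $\epsilon\le D/12$ be admissible for $m=\infty$. Take $e,F,T$ as in (B.4), and $K_0=\mathbb Re+T$. The last claim of Lemma B.1 and (B.4) give $\mathbb EN_\epsilon(z)\le C\epsilon^2$, with $C\ge1$. Hence $\mathbb EN_{C\epsilon}(z)\le(C\epsilon)^2$, and $\omega(\Theta)\le C\epsilon$. □

**Proof of Proposition 4.1.** Put $w_i=t_i\sinh z_i$ for $i\notin S$, and $w_i=0$ for $i\in S$. Then $\nabla\psi(w)=z_{S^c}$. Up to an additive constant, the criterion is

$$\tfrac12\|u-\theta\|^2-\langle z_S,u-\theta\rangle+\mathcal B(u),\qquad \mathcal B(u)=\psi(u)-\psi(w)-\langle\nabla\psi(w),u-w\rangle\ge0.$$

Equip $\mathbb R^{S^c}$ with the norm $|u|_t^2=\sum u_i^2/t_i$, which dominates $\|u\|^2$. Let $\Pi$ be the orthogonal projection for this norm with kernel $\{u\in\mathbb R^{S^c}:\Phi u=0\}$. If $m=\infty$, let $\Pi$ be the identity. Then $\Pi$ has rank at most $m$, and $v=\theta+w-\Pi w$ belongs to $K$.

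Since $\varphi''$ is even and decreases on $[0,\infty)$, we have $|\varphi'(x+s)-\varphi'(x)|\le2\varphi'(|s|/2)$. Integration gives

$$\varphi(x+b)-\varphi(x)-\varphi'(x)b\le4\varphi(b/2).$$

By convexity and $\varphi(x)\le x^2/2$, it follows that $\mathcal B(v)\le2\psi(\theta)+|\Pi w|_t^2$. Comparing the criterion at $\hat\theta_K$ and at $v$ gives

$$\|\hat\theta_K-\theta\|^2\le C\big(\|z_S\|^2+\psi(\theta)+\|w\|^2+|\Pi w|_t^2\big).$$

The $w_i$ are independent and centred, with $\mathbb Ew_i^2=Ct_i^2$. Thus $\mathbb E|\Pi w|_t^2=C\sum\Pi_{ii}t_i$, where $0\le\Pi_{ii}\le1$ and $\sum\Pi_{ii}\le m$. The result follows. □

**Proof of Theorem 4.1.** Put $b_j=\sqrt n\,2^{-j(r+d/2)}$, and let $j_0$ be the first level with $b_j\le1$. Then $n_*=n_{j_0}\asymp n^{d/(2r+d)}$ and $b_J=n^{-r/d}$. At level $j$, the Besov ball is an $\ell_p$ ball with radius of order $n_j^{1/p}b_j$.

*Lower bound with one inequality.* Let $\epsilon$ be admissible. We may assume $\epsilon\le c\sqrt n$ for a small $c$. There are then two coarse coordinate vectors $e,e'$ with $\epsilon e'+[-3\epsilon,3\epsilon]e\subset\Theta/2$. Fix $j\ge j_0$, let $F$ be the coordinate space of level $j$, and put $s=\epsilon/\sqrt{n_j}$. We show that

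$$\epsilon^2\ge c\,n_jb_j^{2\bar p/(\bar p+1)}. \tag{B.7}$$

We may assume $s\le1$. Apply Lemma B.1 with $x_0=\epsilon e'$, $K_0=\mathbb R^n$ and $T=F\cap(\Theta/2)\cap\epsilon B$.

We use the standard priors of minimax detection [17]. Let the coordinates of $a\in F$ be independent, equal to each of $\pm\alpha$ with probability $\pi/2$ and to $0$ otherwise, where $\alpha\le1$ and $\pi\alpha^2=s$. Then

$$\log\mathbb Ee^{\langle a,a'\rangle}=n_j\log\{1+\pi^2(\cosh\alpha^2-1)\}\le n_js^2=\epsilon^2.$$

By (A1) and (B.1), $\mathbb Eh_T(a)\le C\epsilon^2=Cn_js^2$.

If $p\ge2$, take $\pi=1$ and $\alpha=\sqrt s$. The vector $c\min(b_j,s)\operatorname{sign}(a)$ lies in $T$. Hence $\min(b_j,s)\le Cs^{3/2}$, and $s\ge cb_j^{2/3}$.

If $p<2$, take $\pi=s$ and $\alpha=1$. Since $n_js\ge\epsilon^2\ge100$, the support of $a$ has between $n_js/2$ and $2n_js$ points with probability at least $1/2$. On that event, $c\min(b_js^{-1/p},\sqrt s)\,a\in T$. Hence $\min(b_js^{-1/p},\sqrt s)\le Cs$, and $s\ge cb_j^{p/(p+1)}$.

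This proves (B.7). The choices $j=j_0$ and $j=J$ give the two terms that do not involve $m$.

*Lower bound with $m$ inequalities.* Let $r\le d/2$. If $\bar m\le Cn_*$, the remaining term is covered by (B.7) at $j_0$. Otherwise choose $j\ge j_0$ with $2n_j+1\le m$ and $n_j\asymp\bar m$. Let $T$ be the cube of half-side $b=c\min(b_j,\epsilon/\sqrt{n_j})$ at level $j$. Take $x_0=\epsilon e'$ and

$$K_0=\{u:|u_i|\le b\langle e',u\rangle/\epsilon\text{ for every index }i\text{ of level }j\}.$$

The last claim of Lemma B.1 gives $n_jb\le C\epsilon^2$. Thus $\epsilon^2\ge cn_jb_j\asymp\sqrt n\,\bar m^{1/2-r/d}$.

*Upper bound for $p>1$.* By Hölder's inequality we may assume $p\le2$. Choose $j_1\ge j_0$ with $n_{j_1}\asymp\max(\bar m,n_*)$. In Proposition 4.1, leave the levels below $j_0$ unpenalized, and at level $j\ge j_0$ take

$$t_j=\min\{b_j^{p/(p+1)},\ \max(b_j,b_{j_1})\}.$$

Thus $t_j=b_j$ for $j_0\le j\le j_1$, and $t_j\le b_{j_1}$ afterwards. Since $\varphi(x)\le C_p|x|^p$, we have $\psi(\theta)\le C\sum_jn_jb_j^pt_j^{1-p}$. The risk is therefore at most a constant times

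$$n_*+\sum_{j=j_0}^Jn_jb_j^{2p/(p+1)}+\sum_{j=j_0}^{j_1}n_jb_j+b_{j_1}^{1-p}\sum_{j>j_1}n_jb_j^p.$$

The last sum decreases geometrically because $r>d(1/p-1/2)$, so the last term is $O(n_{j_1}b_{j_1})$. The first two sums are geometric up to constants, with ratios $2^{(d-2pr)/(p+1)}$ and $2^{d/2-r}$. This gives the stated rates, with at most a factor $\log n$ when a ratio equals one.

*Upper bound for $p=1$.* Here $r>d/2$. Split each noise coordinate of level $j\ge j_0$ at the height $j-j_0$. This gives

$$\mathbb EN_\epsilon(z)\le C\epsilon\sqrt{n_*}+C\sum_{j\ge j_0}\Big\{(j-j_0)n_jb_j+\epsilon\sqrt{n_j}\,e^{-(j-j_0)^2/4}\Big\}\le C(\epsilon\sqrt{n_*}+n_*).$$

Hence $\omega(\Theta)^2\le Cn_*$, and the upper bound of Theorem 3.2 applies. □

**Proof of Theorem 5.1.** We use the normalized coefficients $\beta=\theta/\sqrt n$ and threshold $\lambda=\sqrt{2\log n/n}$. Let $\hat\beta$ be the coefficient vector of $\hat f^c$. Given $N_0=2^{J_0}$, put $\rho=\lambda N_0^{d/2}$, and let the subscript $>$ denote the levels $j\ge J_0$.

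Let $\gamma$ be the coefficient vector of any monotone function. Optimality of $\hat\beta$ gives

$$\langle\hat\beta-\beta-z/\sqrt n,\ \hat\beta-\gamma\rangle\le\lambda(\|\gamma\|_1-\|\hat\beta\|_1).$$

Split the noise at $\lambda'=\lambda(1-1/\log n)$, and put $Z=\|(|z|/\sqrt n-\lambda')_+\|$, so that $\mathbb EZ^2\le C/n$. Use the Cauchy–Schwarz inequality on the coarse levels and the triangle inequality on the others. This yields

$$\langle\hat\beta-\beta,\hat\beta-\gamma\rangle+\frac{\lambda}{\log n}\|(\hat\beta-\gamma)_>\|_1\le(C\rho+Z)\|\hat\beta-\gamma\|+2\lambda\|\gamma_>\|_1. \tag{B.8}$$

For (a), take $\gamma=\beta$ and $N_0\asymp\lambda^{-2/(2r+d)}$, and use $\|\beta_>\|_1\le CN_0^{d/2-r}$.

For (b) and (c), fix $r>8$, $0<\alpha<1$ and $\kappa\ge0$ such that

$$\kappa<\frac{r-8}3,\quad\alpha d>\frac{2(r+1)}3,\quad L>\frac d2,\quad L\ge r,\quad(1-\alpha)L\ge r-\kappa. \tag{B.9}$$

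These conditions imply $d\ge7$. Put $R=n^\tau$, $Q=R^{(r-5)/3}$ and $T=QR$. Choose $N_0$ and $N=2^{J_1}$ so that $N\asymp N_0R^\alpha$ and $\rho\asymp N^{-r}R^\kappa$. For a small fixed $\tau>0$, we have $N_0\to\infty$, $T/N\to0$ and $R^{r-2}N/n^{1/d}\to0$.

We construct $f\in\mathcal M^r$ and $\eta>0$ such that

$$\mathbb E\|\hat f-f\|_n^2\le C\rho^2,\qquad P\big(\|\hat f^c-f\|_n>R^\eta\rho\big)\to1. \tag{B.10}$$

This suffices. In (b), the condition on $d$ allows (B.9) with $\kappa=\alpha r$, and then $\rho^2\asymp(\log n/n)^{2r/(2r+d)}$. In (c), take $\kappa=0$, then $\alpha$ slightly above $6/d$, and then $r$ slightly above $8$.

*Step 1: the function.* Put $s(t)=R\sin(t/R)$, $\ell=1/(1+s^2)$ and $\Lambda(t)=\int_0^t\ell$. The integral of $\ell$ over its period $\pi R$ is bounded. Define

$$G_0(x,t)=\int_0^t\big\{(1-Qs(x)s(u))^2+Q^2s(x)^2\big\}\,du,\qquad G(x,t)=G_0(x,t)-\Lambda(t).$$

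Completing the square gives

$$\partial_tG(x,t)=\{Qs(x)-s(t)\ell(t)\}^2/\ell(t)\ge0.$$

For $x_0\in2\pi R\mathbb Z$, this derivative vanishes on the curve $x=x_0+\xi(t)$, where

$$\xi=R\arcsin\frac{s\ell}{QR},\qquad|\xi|\le\frac1Q,\qquad|\xi'|\le\frac{2\ell}Q. \tag{B.11}$$

Also $G(x_0,t)=t-\Lambda(t)$. Since $TQ^2R^4=R^r$, the derivatives of $G_0$ of order $k\ge0$ are $O(R^{r-k})$ for $|t|\le2T$. On that range $\Lambda=O(Q)$, and its derivatives are $O(1)$.

Let $\zeta$ be smooth, equal to $1$ on $[0,1]$ and to $0$ outside $[-1,2]$, and monotone on each of the two remaining intervals. For $C_1$ large, the function

$$F(x,t)=C_1R^{r-1}x+\sum_{i\in\mathbb Z}\Big\{\zeta(t/T-3i)\,G(x,t-3iT)+C_1R^r\int_0^{t/T}|\zeta'(u-3i)|\,du\Big\}$$

is nondecreasing in both variables. Put $h=c_0/N$, with $c_0$ fixed in Step 2, and

$$f(x_1,\dots,x_d)=c_1h^rF(x_1/h,x_2/h).$$

The derivative bounds give $f\in\mathcal M^r$ for small $c_1$.

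Define $f^0$ in the same way from $G_0$, and let $\gamma$ be its coefficient vector. Then $f^0$ is monotone, $\|f-f^0\|_\infty\le CQN^{-r}$, and its derivatives of order $L$ are $O((N/R)^{L-r})$. By (W1) and (B.9), its coefficients of level $j\ge J_0$ are at most $C\lambda(N_0/2^j)^{L+d/2}$ in absolute value. Hence

$$\lambda\|\gamma_>\|_1+\|\gamma_>\|^2\le C\rho^2. \tag{B.12}$$

We also have $\Lambda(t)=\bar\ell t+O(1)$, where $\bar\ell=O(1/R)$ is the mean of $\ell$. Replacing $\Lambda$ by $\bar\ell t$ changes $f$ by $O(N^{-r})$ and gives a function that again satisfies (B.12). So $\|\beta_>\|\le C\rho$. The risk of soft thresholding is at most $C\{1/n+\sum\min(\beta_i^2,\lambda^2)\}$ by [13]. This proves the first half of (B.10).

*Step 2: a consequence of monotonicity.* Let $g$ be the multilinear interpolant of $\hat f^c$, and $v$ that of its projection onto the levels below $J_1$. Then $g$ is monotone. Freeze $x_3,\dots,x_d$, and rescale $g$ and $v$ to the units of $F$.

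Consider a strip $3iT\le t\le(3i+1)T$ and a point $x_0\in2\pi R\mathbb Z$ that correspond to the central cube $\Omega=[1/4,3/4]^d$. Translate the strip to $[0,T]$. On it, $F$ equals $G$ plus a function of $x$.

There are of order $Q$ points $t_k\in\pi R\mathbb Z\cap[T/3,2T/3]$. Choose grid points $t_k^\pm$ with $1\le\pm(t_k^\pm-t_k)\le2$. Let $\Pi$ be the univariate projection onto $U_{J_1}$, and define signed measures by

$$\mu_k(u)=(u-\Pi u)(t_k^+)-(u-\Pi u)(t_k^-).$$

They annihilate $U_{J_1}$, and in particular all affine functions. By (W1) and (W2), they have bounded total variation and are supported within $C/c_0$ of $t_k$.

The increment of $\Lambda$ from $t_k^-$ to $t_k^+$ is at least $1$. The increment of $\Pi\Lambda$ is $O(c_0)$, by (W2) and the bounded oscillation of $\Lambda$ over a period. Fix $c_0$ so that $\mu_k(\Lambda)\ge1/2$, and put $\mu=\sum_k\mu_k$. For large $n$ the $\mu_k$ have disjoint supports, and each has mass zero. So, for a suitable $C_2$,

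$$W(t)=C_2\min(t,T-t)/T+\mu([0,t])$$

is bounded and nonnegative, and vanishes at $0$ and $T$.

Write $u^*(x,t)$ for the supremum of $|u|+|\partial_xu|$ over a square of sufficiently large fixed size centred at $(x,t)$. Put $E(t)=(g-F)(x_0+\xi(t),t)$. Since $g$ is nondecreasing in $t$ and $\partial_tF=0$ on the curve, (B.11) gives

$$E'(t)\ge-2Q^{-1}\ell(t)\,(g-F)^*(x,t)$$

for almost every $t$ and every $x$ with $|x-x_0|\le1$. Multiply by $W$ and integrate by parts. This gives

$$\mu(E)\le\frac CQ\int_0^T(R^{-1}+\ell)\,(g-F)^*(x,t)\,dt.$$

The same bound holds for $\mu((g-F)(x_0,\cdot))$, because $|\xi|\le1/Q$ and $\ell\ge1/2$ within distance $1$ of each $t_k$. On the other hand, $\mu$ annihilates $v(x_0,\cdot)$, so

$$\mu((g-F)(x_0,\cdot))=\mu(\Lambda)+\mu((g-v)(x_0,\cdot))\ge cQ-C\int_0^T\ell\,(g-v)^*(x,t)\,dt.$$

Combining the two bounds and dividing by $Q=T/R$, we obtain

$$c\le\frac1T\int_0^T(1+R\ell)\big\{Q^{-1}(v-F)^*+(g-v)^*\big\}(x,t)\,dt.$$

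The weight $1+R\ell$ has bounded mean and is at most $2R$. The admissible values of $x$ fill a proportion of order $1/R$ of their range. Average over these values, over the strips and over the frozen coordinates. The resulting weight on $\Omega$ has bounded mean and is at most $CR^2$. In the original units, where the star applies to $|u|+h|\partial_1u|$, we get

$$cN^{-r}\le\frac RQ\|(v-f)^*\|_{L_2(\Omega)}+R^2\|(g-v)^*\|_{L_1(\Omega)}. \tag{B.13}$$

*Step 3: conclusion.* Split $v-f$ into three parts: the interpolated projection of $\hat f^c-f$, the interpolated wavelet tail of $f$, and the interpolation error of $f$.

* By (W1) and (W2), the star of the first part has $L_2(\Omega)$ norm at most $C\|\hat f^c-f\|_n$.
* The star of the second is at most $C\sum_{j\ge J_1}2^{-jr}2^j/N\le CN^{-r}$.
* The star of the third is at most $Chn^{-1/d}(Rh)^{r-2}\le CN^{-r}$.

Next, the star of a wavelet of level $j\ge J_1$ is at most $C2^{jd/2}2^j/N$ on $\Omega$. Its support has measure at most $CN^{-2}2^{-j(d-2)}$. Since $d\ge6$, its $L_1(\Omega)$ norm is at most $CN^{-d/2}$. Thus (B.13) becomes

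$$cN^{-r}\le\frac RQ\big(\|\hat f^c-f\|_n+N^{-r}\big)+R^2N^{-d/2}\|\hat\beta_>\|_1. \tag{B.14}$$

With probability tending to one, $Z\le\rho$. Suppose that on this event $\|\hat f^c-f\|_n\le R^\eta\rho$, with $\eta>0$ small. Then $\|\hat\beta-\gamma\|\le CQN^{-r}$. By (B.8) and (B.12),

$$\|\hat\beta_>\|_1\le C(\log n)\,R^\eta QN_0^{d/2}N^{-r}.$$

Substitution in (B.14) gives

$$c\le R^{\eta+\kappa-(r-8)/3}+(\log n)\,R^{\eta+(r+1)/3-\alpha d/2}.$$

By (B.9), both exponents are negative for small $\eta$. This is impossible for large $n$, which proves (B.10). □

## References

[1] Al-Ghattas, O. (2026). Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041.

[2] Antoniadis, A., Bigot, J. and Gijbels, I. (2005). Penalized wavelet monotone regression. Technical Report 0532, IAP Statistics Network.

[3] Antoniadis, A. and Fan, J. (2001). Regularization of wavelet approximations. *J. Amer. Statist. Assoc.*, **96**, 939–967.

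[4] Bellec, P. C. (2017). Optimistic lower bounds for convex regularized least-squares. arXiv:1703.01332.

[5] Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, **97**, 113–150.

[6] Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Ann. Math. Statist.*, **26**, 21–36.

[7] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[8] Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, **50**, 170–196.

[9] Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.*, **42**, 2340–2381.

[10] Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika*, **96**, 559–575.

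[11] Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.*, **1**, 54–81.

[12] Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.*, **43**, 3468–3493.

[13] Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, **81**, 425–455.

[14] Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.*, **26**, 879–921.

[15] Freyberger, J. and Kappenberg, J. (2026). Minimax choice of projection geometry under linear inequality constraints. arXiv:2609.32725.

[16] Ghai, U., Hazan, E. and Singer, Y. (2020). Exponentiated gradient meets gradient descent. *Proceedings of the 31st International Conference on Algorithmic Learning Theory*.

[17] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

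[18] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, **1**, 38–53. (The source of the local-entropy net argument used in Step 4 of the proof of Theorem 3.1.)

[19] Mammen, E. (1991). Estimating a smooth monotone regression function. *Ann. Statist.*, **19**, 724–740.

[20] Mammen, E., Marron, J. S., Turlach, B. A. and Wand, M. P. (2001). A general projection framework for constrained smoothing. *Statist. Sci.*, **16**, 232–248.

[21] Mammen, E. and Thomas-Agnan, C. (1999). Smoothing splines and shape restrictions. *Scand. J. Statist.*, **26**, 239–252.

[22] Matthes, T. K. and Truax, D. R. (1967). Tests of composite hypotheses for the multivariate exponential family. *Ann. Math. Statist.*, **38**, 681–697.

[23] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé V, École Polytechnique.

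[24] Prasadan, A. and Neykov, M. (2024). Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.

[25] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, **34**, 335–343.

[26] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

[27] Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika*, **99**, 879–898.
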